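\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{Weak separation in two-component Gaussian mixtures:\\ a short proof of the rates for the MLE}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Maximum likelihood converges slowly in a mixture whose components nearly coincide. For two Gaussian components with known weights and a common variance, Feller, Greif, Ho, Miratrix and Pillai showed that the worst-case rate for the separation is $n^{-1/4}$, $n^{-1/6}$ or $n^{-1/8}$, up to logarithmic factors. The exponent depends on whether the weights are equal and whether the variance is known. We give one short, self-contained proof of all their upper and lower bounds, and it removes the logarithmic factors. The main observation is that the log-density is a Lipschitz function of two cumulants of the mixture. The argument for regular parametric models then shows that the MLE recovers these cumulants at rate $n^{-1/2}$, and the slow rates come from taking roots.
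\end{abstract}

\section{Introduction}

A fitted mixture can describe the distribution of the data well while saying little about its components. This matters in principal stratification, where the causal effects of interest are contrasts of component means. With that application in mind, \citet{FGHMP} studied the model
\begin{equation}\label{eq:model}
Y_1,\dots,Y_n\stackrel{\text{iid}}{\sim}\pi N(-\delta,\sigma^2)+(1-\pi)N(c\delta,\sigma^2),
\qquad c=\frac{\pi}{1-\pi}.
\end{equation}
The weight $\pi\in(0,1)$ is known. So is the overall mean, which has been shifted to zero. The component means differ by $(1+c)\delta$, and the Fisher information is singular at $\delta=0$.

Their main result, stated as Theorems 2.1 and 2.2 of their paper, gives the worst-case risk of the maximum likelihood estimator (MLE) near this singularity. When $\pi\ne1/2$, the rate for $\delta$ is $n^{-1/6}$. When $\pi=1/2$, only $|\delta|$ is identified, and its rate is $n^{-1/4}$ for known $\sigma$ and $n^{-1/8}$ for unknown $\sigma$. In each case their upper and lower bounds differ by a power of $\log n$.

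\subsection{Main contributions}

We prove both theorems by a single argument, with upper and lower bounds that match up to constants.

The original proof has three parts. A general entropy theorem \citep[Theorem 7.4]{vdG} gives a Hellinger rate for the fitted density. Four inverse inequalities then convert this into rates for the parameters. Each is proved by contradiction, with cases according to the relative sizes of sequences of parameters, and those for unknown variance lead to systems of polynomial equations. Finally, the lower bounds need separate estimates of Taylor remainders.

Our proof uses none of these parts. We replace $\sigma^2$ by the overall variance $s=\sigma^2+c\delta^2$. With $s$ fixed, the log-density first depends on $\delta$ at order $\delta^r$, where $r=3$ for unequal weights and $r=4$ for equal weights. It is therefore Lipschitz in $(s,\delta^r)$. Conversely, $(s,\delta^r)$ can be read off from two moments. Let $D$ be the error of the MLE in these two quantities. The two observations give
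\[
D^2\ \lesssim\ \text{Kullback--Leibler divergence}\ \le\ \text{increment of the centered log-likelihood}\ \le\ D\cdot O_p(n^{-1/2}),
\]
and we cancel $D$. These inequalities hold on the whole parameter space, so no consistency proof, localization or covering argument is needed. The same Lipschitz property gives the lower bounds.

\paragraph{Paper plan.}
Section~\ref{sec:rates} states the two theorems. Section~\ref{sec:cumulants} states the finite-sample bound from which they follow, and Section~\ref{sec:discussion} discusses its scope. Appendix~\ref{sec:proofs} contains the complete proofs.

\paragraph{Notation.}
For positive densities $p$ and $q$, let $K(p,q)=\int p\log(p/q)$. We write $a\lesssim b$ if $a\le Cb$, where $C$ depends only on the fixed quantities $\pi,\Theta,\Omega,\overline\sigma$ of Section~\ref{sec:rates}, and $a\asymp b$ if $a\lesssim b\lesssim a$. In particular, constants never depend on $n$, on $\epsilon$ or on the true parameter.

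\subsection{Related literature and earlier proofs}

Rates for mixture parameters are usually obtained by inverting a bound on the distance between distributions; see \citet{Chen}, \citet{HN} and \citet{HK}. \citet{FGHMP} follow this route. \citet{MH} extend their method to unequal variances, again with logarithmic factors.

A second line of work is based on moments. \citet[Appendix A]{FGHMP} note that simple moment estimators attain their known-variance rates. \citet{WY} prove general moment comparison inequalities, which give rates without logarithms for moment estimators. For two components their worst-case rates are $n^{-1/6}$ with known variance and $n^{-1/8}$ with unknown variance, whatever the weights. \citet{DWYZ} show that, with known covariance, the Hellinger and Kullback--Leibler geometry of finite Gaussian mixtures is that of their moments. Our Proposition~\ref{prop:main}(a) is a statement of the same kind. \citet{Bui} and \citet{NLRH} obtain sharp rates for unknown covariances using estimators that fit moments. Moment comparison can replace inverse inequalities in the original proof, but the density rate for the MLE must then still be supplied. Our argument dispenses with that step as well.

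Finally, the individual devices we use are not new. \citet{RCBR} reparametrize models with singular information and show that the first non-vanishing derivative of the log-likelihood determines the rate at the singular point. Absorbing the squared separation into the variance is familiar for normal mixtures \citep{KS,KLR}. Comparing a quadratic drift with a Lipschitz fluctuation is the standard rate argument for M-estimators \citep[Section 5.8]{vdV}, and Sobolev's inequality is a standard way to bound suprema of likelihood fields \citep[e.g.,][]{Yoshida}. Inequality~\eqref{eq:cs} below is classical in its Hellinger form \citep[see][]{IH}. The lower bounds use the two-point method of \citet{LeCam}. The known-variance pairs are essentially those of \citet{FGHMP}, and the variance-compensated pair is a special case of a construction of \citet{WY}. What we add is the observation that the reparametrization gives a \emph{global} Lipschitz bound, which reduces all four uniform risk bounds to the regular argument.

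\section{Asymptotic properties of the MLE: Exact rates}\label{sec:rates}

Fix compact sets $\Theta\subset\mathbb R$ and $\Omega\subset(0,\infty)$ with $0\in\Theta$, and a point $\overline\sigma\in\Omega$. The true parameter $(\delta,\sigma)\in\Theta\times\Omega$ may vary with $n$. Let $(\widehat\delta,\widehat\sigma)$ be any measurable maximizer of the likelihood of \eqref{eq:model} over $\Theta\times\Omega$.

The upper bounds need no other assumption. For the lower bounds we take $\Theta$ to contain a neighborhood of $0$. For the lower bound in Theorem~\ref{thm:unknown}(b) we also take $\overline\sigma$ to lie in a non-degenerate interval contained in $\Omega$. These conditions are implicit in \citet{FGHMP}, whose proofs use $\Theta=[-1,1]$, and \citet{MH} state such conditions explicitly. They cannot simply be dropped: $\Theta=\{0\}$ makes $\delta$ known, and $\Omega=\{\overline\sigma\}$ makes $\sigma$ known.

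\subsection{Known variances setting}

Here $\Omega=\{\overline\sigma\}$, so the likelihood is maximized over $\delta$ alone.

\begin{theorem}\label{thm:known}
Let $\epsilon\ge0$ and $n\ge1$.
\begin{itemize}
\item[(a)] (Asymmetric regime) If $\pi\ne1/2$ and $\Theta_{1,n}(\epsilon)=\{\delta\in\Theta:|\delta|\le n^{-1/6+\epsilon}\}$, then
\[
\sup_{\delta\in\Theta_{1,n}(\epsilon)}\E_\delta\,|\widehat\delta-\delta|\asymp n^{-1/6}.
\]
\item[(b)] (Symmetric regime) If $\pi=1/2$ and $\Theta_{2,n}(\epsilon)=\{\delta\in\Theta:|\delta|\le n^{-1/4+\epsilon}\}$, then
\[
\sup_{\delta\in\Theta_{2,n}(\epsilon)}\E_\delta\,\bigl||\widehat\delta|-|\delta|\bigr|\asymp n^{-1/4}.
\]
\end{itemize}
\end{theorem}

\subsection{Unknown equal variances setting}

Now $\Omega$ is general, and the loss includes the error in the variance.

\begin{theorem}\label{thm:unknown}
Let $\epsilon\ge0$ and $n\ge1$.
\begin{itemize}
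\item[(a)] (Asymmetric regime) If $\pi\ne1/2$, then
\[
\sup_{(\delta,\sigma)\in\mathcal S_{1,n}(\epsilon)}
\E_{\delta,\sigma}\Bigl(|\widehat\delta-\delta|^2+|\widehat\sigma^2-\sigma^2|\Bigr)\asymp n^{-1/3},
\]
with $\mathcal S_{1,n}(\epsilon)=\{(\delta,\sigma)\in\Theta\times\Omega:\delta^2+|\sigma^2-\overline\sigma^2|\le n^{-1/3+\epsilon}\}$.
\item[(b)] (Symmetric regime) If $\pi=1/2$, then
\[
\sup_{(\delta,\sigma)\in\mathcal S_{2,n}(\epsilon)}
\E_{\delta,\sigma}\Bigl(\bigl||\widehat\delta|-|\delta|\bigr|^2+|\widehat\sigma^2-\sigma^2|\Bigr)\asymp n^{-1/4},
\]
with $\mathcal S_{2,n}(\epsilon)=\{(\delta,\sigma)\in\Theta\times\Omega:\delta^2+|\sigma^2-\overline\sigma^2|\le n^{-1/4+\epsilon}\}$.
\end{itemize}
\end{theorem}

Both theorems are proved in Appendix~\ref{sec:proof-thms}. The statements of \citet{FGHMP} have $\epsilon>0$, and have $(\log n)/n$ in place of $1/n$ in the upper bounds, so they follow for all $n\ge2$. The proof also shows that the upper bounds hold over all of $\Theta\times\Omega$ and that the lower bounds hold for every estimator. The MLE is thus minimax up to a constant factor.

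\section{Non-asymptotic properties of the MLE: Two cumulants}\label{sec:cumulants}

Set $r=3$ if $\pi\ne1/2$ and $r=4$ if $\pi=1/2$. In the second case the density and the losses depend on $\delta$ only through $|\delta|$. We then replace $\delta$ and $\widehat\delta$ by their absolute values, so that \emph{$\delta\ge0$ whenever $r=4$}.

An observation from \eqref{eq:model} can be written as $Y=\delta X+\sigma Z$. Here $Z$ is standard normal, and $X$ is independent of $Z$ and equals $-1$ or $c$ with probabilities $\pi$ and $1-\pi$. We have $\E X=0$, $\E X^2=c$ and $\E X^3=c(c-1)$, and $X=\pm1$ when $\pi=1/2$. With $s=\sigma^2+c\delta^2$, it follows that
\begin{equation}\label{eq:moments}
\E Y^2=s,\qquad
\E Y^r=\begin{cases}c(c-1)\,\delta^3,&r=3,\\ 3s^2-2\delta^4,&r=4.\end{cases}
\end{equation}
Thus $s$ is the second cumulant of $Y$, and $\delta^r$ is a non-zero multiple of the $r$th.

From now on the parameter is $\theta=(\delta,s)$, and $p_\theta$ denotes the density of $Y$. Put $\sigma_{\min}=\min\Omega$ and $s_{\max}=1+\max_{\Theta\times\Omega}(\sigma^2+c\delta^2)$. Every admissible $\theta$ lies in
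\[
R=\bigl\{(\delta,s):\ \sigma_{\min}^2+c\delta^2\le s\le s_{\max},\ \text{ and }\delta\ge0\text{ if }r=4\bigr\},
\]
a compact convex set of positive area. On $R$ we use the distance
\[
D(\theta,\theta')=|s-s'|+|\delta^r-\delta'^{\,r}|.
\]

\begin{proposition}\label{prop:main}
\begin{itemize}
\item[(a)] For all $\theta,\theta'\in R$, we have $K(p_\theta,p_{\theta'})\asymp D(\theta,\theta')^2$.
\item[(b)] Let $Y_1,\dots,Y_n$ be i.i.d.\ from $p_{\theta_0}$, where $\theta_0\in R$. If $\widehat\theta$ is a random point of $R$ whose likelihood is at least that of $\theta_0$, then
\[
\E\,D(\widehat\theta,\theta_0)^2\lesssim 1/n.
\]
\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{sec:proof-prop}. Part (b) applies to a maximizer over any subset of $R$ that contains the truth, so it covers known and unknown variance at once.

\section{Discussion}\label{sec:discussion}

Proposition~\ref{prop:main} explains the different exponents. The MLE estimates $s$ and $\delta^r$ at the usual rate, and recovering $\delta$ costs an $r$th root. When $\sigma$ is known, $s$ also determines $\delta^2$, so $|\delta|$ costs only a square root. This improves the symmetric rate. It does not improve the asymmetric rate, because the sign of $\delta$ must still be learned from $\delta^3$.

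The proposition also gives bounds at a given separation. On $R$ we have $|\widehat\delta^{\,r}-\delta^r|\ge\frac34|\delta|^{r-1}|\widehat\delta-\delta|$. Hence $\E|\widehat\delta-\delta|\lesssim n^{-1/2}|\delta|^{1-r}$ for $\delta\ne0$. For $\pi\ne1/2$, Markov's inequality gives $\PP(\widehat\delta\,\delta\le0)\lesssim1/(n\delta^6)$. This event comprises the two pathologies studied by \citet{FGHMP}, pile up at zero and sign error.

As in the original theorems, the weight is fixed and known, the variances are equal, and the parameter space is compact. Our asymmetric constants are not uniform as $\pi\to1/2$, since we divide by $c(c-1)$. We make no claim about the unequal-variance model of \citet{MH}.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:main}}\label{sec:proof-prop}

Write $\ell_\theta=\log p_\theta$. This is defined for $\theta$ in the open set $U=\{s>c\delta^2\}$, which contains $R$. Partial derivatives are taken in the coordinates $(\delta,s)$. Call a smooth function $F$ on $U$ \emph{flat} if $\partial_\delta^jF(0,s)=0$ for $1\le j<r$ and all $s>0$, and put
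\[
[F]=\sup_R|\partial_sF|+\sup_R|\partial_\delta^rF|.
\]

\paragraph{Step 1 -- Flat functions are Lipschitz.}
If $F$ is flat, then
\begin{equation}\label{eq:lip}
|F(\theta)-F(\theta')|\le[F]\,D(\theta,\theta')\qquad(\theta,\theta'\in R).
\end{equation}
Indeed, suppose $s\le s'$. The path $(\delta,s)\to(\delta,s')\to(\delta',s')$ stays in $R$, and its first leg contributes at most $[F]\,|s-s'|$. On the second leg, Taylor's formula at $(0,s')\in R$ gives $|\partial_\delta F(x,s')|\le[F]\,x^{r-1}$; note that $x^{r-1}\ge0$ on $R$ for both values of $r$. Integrating in $x$ shows that this leg contributes at most $[F]\,|\delta^r-\delta'^{\,r}|$.

\paragraph{Step 2 -- The log-density is flat, with polynomial bounds.}
The characteristic function of $p_\theta$ is
\[
e^{-\sigma^2u^2/2}\,\E e^{iu\delta X}=e^{-su^2/2}\chi(\delta u),
\qquad\text{where }\chi(t)=e^{ct^2/2}\,\E e^{itX}.
\]
The first $r-1$ moments of $X$ are those of $N(0,c)$, so $\chi(t)=1+O(|t|^r)$ as $t\to0$. The characteristic function is therefore flat for each $u$. We may differentiate the Fourier inversion formula under the integral sign, because each derivative of the integrand is bounded, locally uniformly in $\theta$, by a polynomial in $u$ times $e^{-\sigma^2u^2/2}$. Hence $\theta\mapsto p_\theta(y)$ is flat for each $y$. By the chain rule, so is $\theta\mapsto\ell_\theta(y)$.

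Next, $\ell_\theta(y)=\log(e^{q_0}+e^{q_1})$, where $q_0$ and $q_1$ are quadratics in $y$ with coefficients smooth in $\theta$. As a function of $(q_0,q_1)$, this expression is at most $1+|q_0|+|q_1|$ in absolute value. Its derivatives of positive order are bounded, being polynomials in $e^{q_0}/(e^{q_0}+e^{q_1})$. So for each multi-index $\alpha$ there is a polynomial $Q_\alpha$ with
\begin{equation}\label{eq:envelope}
|\partial^\alpha\ell_\theta(y)|\le Q_\alpha(y)\qquad(y\in\mathbb R,\ \theta\in R),
\end{equation}
and likewise on any other compact subset of $U$. Each moment of $p_\theta$ is bounded uniformly over $\theta\in R$, and hence so is $\int Q_\alpha^2\,p_\theta$.

\paragraph{Step 3 -- Proof of (a).}
Let $p$ and $q$ be positive densities. From $\log x\le2(\sqrt x-1)$ we get $\int(\sqrt p-\sqrt q)^2\le K(p,q)$. Factoring $p-q=(\sqrt p-\sqrt q)(\sqrt p+\sqrt q)$ and applying Cauchy--Schwarz gives, for $f\in L^2(p+q)$,
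\begin{equation}\label{eq:cs}
\Bigl(\int f\,(p-q)\Bigr)^2\le2K(p,q)\int f^2\,(p+q).
\end{equation}
Take $p=p_\theta$ and $q=p_{\theta'}$. Write $D=D(\theta,\theta')$ and $K=K(p,q)$, which is finite by \eqref{eq:envelope}.

With $f(y)=y^2$ and $f(y)=y^r$, inequality \eqref{eq:cs} shows that the second and $r$th moments of $p$ and $q$ differ by $\lesssim\sqrt K$. By \eqref{eq:moments}, and since $s,s'\le s_{\max}$, this gives $D\lesssim\sqrt K$.

With $f=\ell_\theta-\ell_{\theta'}$, we have $\int f\,(p-q)=K(p,q)+K(q,p)\ge K$. By Steps 1 and 2, $|f|$ is at most $D$ times a fixed polynomial. So \eqref{eq:cs} gives $K^2\lesssim KD^2$, that is, $K\lesssim D^2$.

\paragraph{Step 4 -- Proof of (b).}
Let
\[
G(\theta)=\frac1n\sum_{i=1}^n\ell_\theta(Y_i)-\int\ell_\theta\,p_{\theta_0}.
\]
By \eqref{eq:envelope} we may differentiate under the integral sign. So $G$ is flat, and each $\partial^\alpha G(\theta)$ is an average of $n$ centered i.i.d.\ variables, with
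\begin{equation}\label{eq:variance}
\E\bigl(\partial^\alpha G(\theta)\bigr)^2\le\frac1n\int Q_\alpha^2\,p_{\theta_0}\lesssim\frac1n
\qquad(\theta\in R,\ |\alpha|\le r+2).
\end{equation}
The difference $G(\widehat\theta)-G(\theta_0)$ is the sum of $K(p_{\theta_0},p_{\widehat\theta})$ and the average log-likelihood ratio of $\widehat\theta$ to $\theta_0$, which is non-negative by assumption. Part (a) and \eqref{eq:lip} now give
\[
D(\widehat\theta,\theta_0)^2\ \lesssim\ K(p_{\theta_0},p_{\widehat\theta})\ \le\ G(\widehat\theta)-G(\theta_0)\ \le\ [G]\,D(\widehat\theta,\theta_0).
\]
Hence $D(\widehat\theta,\theta_0)\lesssim[G]$, and it remains to show that $\E([G]^2)\lesssim1/n$. This follows from \eqref{eq:variance} and Fubini's theorem on applying Sobolev's inequality
\begin{equation}\label{eq:sobolev}
\sup_RH^2\lesssim\sum_{|\alpha|\le2}\int_R(\partial^\alpha H)^2
\end{equation}
to the smooth functions $H=\partial_sG$ and $H=\partial_\delta^rG$.

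For completeness we prove \eqref{eq:sobolev}. For $x,z\in R$, the function $\psi(t)=H(x+t(z-x))$ satisfies $\psi(0)=\psi(1)-\psi'(1)+\int_0^1t\,\psi''(t)\,dt$. Since $R$ is bounded,
\[
|H(x)|\lesssim|H(z)|+|\nabla H(z)|+\int_0^1t\,\bigl|\nabla^2H\bigl(x+t(z-x)\bigr)\bigr|\,dt.
\]
Take $L^2(R)$ norms in $z$. The map $z\mapsto x+t(z-x)$ sends the convex set $R$ into itself with Jacobian $t^2$. So for each $t$ the last integrand, including its factor $t$, has norm at most $\|\nabla^2H\|_{L^2(R)}$. Minkowski's inequality gives \eqref{eq:sobolev}. \qed

\subsection{Proof of Theorems~\ref{thm:known} and~\ref{thm:unknown}}\label{sec:proof-thms}

We keep the convention that $\delta,\widehat\delta\ge0$ when $\pi=1/2$.

\subsubsection{Proof for upper bounds}

Let $D$ be the distance between the MLE and the truth. By Proposition~\ref{prop:main}(b) and Jensen's inequality, $\E D^\gamma\lesssim n^{-\gamma/2}$ for $0<\gamma\le2$. We use two elementary inequalities:
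\[
|x-y|^b\le|x^b-y^b|\quad(x,y\ge0,\ b\ge1),
\qquad
|x-y|^3\le4|x^3-y^3|\quad(x,y\in\mathbb R).
\]
They give $|\widehat\delta-\delta|^r\le4D$ and $|\widehat\delta^2-\delta^2|^{r/2}\le\bigl||\widehat\delta|^r-|\delta|^r\bigr|\le D$. Since $\sigma^2=s-c\delta^2$,
\[
|\widehat\delta-\delta|\le(4D)^{1/r},\qquad|\widehat\sigma^2-\sigma^2|\le D+cD^{2/r}.
\]
Therefore
\[
\E|\widehat\delta-\delta|\lesssim n^{-1/(2r)},\qquad
\E\Bigl(|\widehat\delta-\delta|^2+|\widehat\sigma^2-\sigma^2|\Bigr)\lesssim n^{-1/r}.
\]
These are the upper bounds in Theorem~\ref{thm:known}(a) and in both parts of Theorem~\ref{thm:unknown}. In Theorem~\ref{thm:known}(b) we have $c=1$ and $\widehat\sigma=\sigma$. Then $|\widehat\delta-\delta|^2\le|\widehat\delta^2-\delta^2|=|\widehat s-s|\le D$, so $\E|\widehat\delta-\delta|\lesssim n^{-1/4}$.

\subsubsection{Proof for lower bounds}

Let $t=\eta\,n^{-1/(2k)}$, where $\eta\in(0,1/2]$ is a small constant. The exponent $k$ and two parameter values are chosen as follows.
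\[
\begin{array}{l|c|c|c|c}
\text{Setting}&k&(\delta,\sigma^2)&(\delta',\sigma'^2)&D(\theta,\theta')\\ \hline
\text{Theorems \ref{thm:known}(a) and \ref{thm:unknown}(a)}&3&(t,\overline\sigma^2)&(-t,\overline\sigma^2)&2t^3\\
\text{Theorem \ref{thm:known}(b)}&2&(t,\overline\sigma^2)&(0,\overline\sigma^2)&t^2+t^4\\
\text{Theorem \ref{thm:unknown}(b)}&4&(t,v)&(0,v+t^2)&t^4
\end{array}
\]
In the last row, take $v=\overline\sigma^2$ if the interval in $\Omega$ containing $\overline\sigma$ extends to its right, and $v=\overline\sigma^2-t^2$ otherwise. For small $\eta$, both points are admissible for all $n$. Both satisfy $\delta^2+|\sigma^2-\overline\sigma^2|\le2t^2\le n^{-1/k}$, so they belong to the set in the corresponding theorem for every $\epsilon\ge0$.

In each row $|\delta-\delta'|\ge t$ and $D(\theta,\theta')\le2t^k=2\eta^kn^{-1/2}$. Let $T$ be any estimator of $\delta$, and let $B=\{|T-\delta|<t/2\}$. Apply \eqref{eq:cs} to the two $n$-fold product densities with $f=\mathbf 1_B$. By Proposition~\ref{prop:main}(a),
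\[
\bigl(\PP_\theta(B)-\PP_{\theta'}(B)\bigr)^2\le4nK(p_\theta,p_{\theta'})\lesssim\eta^{2k}.
\]
Fix $\eta$ so small that this bound is at most $1/4$. Then $\PP_\theta(B^c)+\PP_{\theta'}(B)\ge1/2$. On $B$ we have $|T-\delta'|>t/2$. So, under one of the two parameters, the error of $T$ is at least $t/2$ with probability at least $1/4$. Its expected absolute error is then at least $t/8\asymp n^{-1/(2k)}$, and its expected squared error is at least $t^2/16\asymp n^{-1/k}$. Taking $T=\widehat\delta$ gives all four lower bounds. \qed

\end{document}
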